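# On the Intersection of an Independence System with a Matroid

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We consider independence systems whose circuits have at most $d$ elements, where $d$ is fixed. Minors are formed by deleting and contracting arbitrary, possibly dependent, sets. We prove that such a system is a union of polynomially many matroids whenever, for a fixed $k$, it has no minor formed by the stable sets of $k$ disjoint three-vertex paths. The matroids can be found in polynomial time. This yields a dichotomy for every minor-closed class with bounded circuit size. If the class omits one of these path systems, then intersection with an arbitrary matroid has an Edmonds-type minimax formula with polynomially many weight splittings, and a polynomial-time algorithm. Otherwise it needs exponentially many splittings and exponentially many oracle calls, and it is NP-hard.

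## 1. Introduction

The Matroid Intersection Theorem of Edmonds [3] gives a minimax formula for the maximum weight of a common independent set of two matroids. Faragó [4] studied the same formula for general independence systems. He asked how the structure and the number of the systems decide whether the problem is easy or hard, and whether there are good examples other than two matroids.

We answer these questions for matroids intersected with a system from a minor-closed class of bounded circuit size. Such a system describes side constraints of the form "these few elements cannot all be chosen". With one matroid, the only obstruction is a large disjoint union of three-vertex paths. In its absence the system splits into polynomially many matroids. Thus, within this setting, Edmonds' theorem accounts for every tractable class.

There are two closest predecessors. For graphs, that is, for circuits of size two, Lozin and Mosca [12] ($k=2$) and Lozin [11] showed the following: if there is no induced union of $k$ three-vertex paths, then the stable sets are covered by polynomially many induced disjoint unions of cliques. A full proof is given by Galby, Lima, Munaro and Nikabadi [8]. For circuits of any bounded size, Yolov [15] showed that excluding a matching as a minor leaves only polynomially many maximal independent sets. In these theorems the pieces are partition matroids and free matroids, respectively. In ours they can be any matroids with short circuits, and they have to be constructed from the local structure of the system.

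Aharoni and Berger [1] studied the intersection of a matroid with a general independence system by topological methods. Fomin, Golovach, Korhonen and Saurabh [6] studied its parameterized and oracle complexity for graphs.

## 2. Definitions, problem statement

Let $S$ be a set of $n$ elements. An *independence system* $\mathcal F$ on $S$ is a nonempty family of subsets of $S$ that is closed under taking subsets. Its *circuits* are the minimal sets not in $\mathcal F$. Fix $d\ge2$. We call $\mathcal F$ a *$d$-system* if all its circuits have at most $d$ elements. Algorithms receive a $d$-system as the list of its circuits.

A matroid is identified with its family of independent sets. Loops are allowed, so a system on a subset of $S$ can also be regarded as a system on $S$. The *direct sum* $\bigoplus\mathcal A_i$ of systems on disjoint sets consists of the unions $\bigcup A_i$ with $A_i\in\mathcal A_i$.

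For $Z\subseteq S$ put $\mathcal F|Z=\{A\in\mathcal F:A\subseteq Z\}$. *Deletion* and *contraction* are defined by $\mathcal F\setminus Z=\mathcal F|(S-Z)$ and

$$\mathcal F/Z=\{A\subseteq S-Z:\ A\cup B\in\mathcal F\text{ for every }B\in\mathcal F|Z\}. \tag{1}$$

Equivalently, the circuits of $\mathcal F/Z$ are the minimal nonempty sets $C-Z$, where $C$ is a circuit of $\mathcal F$. This is the usual contraction of matroids, applied to hypergraphs as in [2]. If $Z\in\mathcal F$, the condition in (1) is just $A\cup Z\in\mathcal F$.

A *minor* is, up to isomorphism, the result of a sequence of deletions and contractions. Minors of $d$-systems are $d$-systems, and a deletion commutes with the contraction of a disjoint set. Note that, in contrast to the clutter minors of [15], we also contract dependent sets.

We write $kP_j$ for the system of stable sets of $k$ disjoint paths with $j$ vertices each. Thus $kP_3$ has elements $a_i,b_i,c_i$ and circuits $\{a_i,b_i\},\{a_i,c_i\}$ $(i=1,\dots,k)$.

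For $x\in\mathbb Z_+^S$ let $r_{\mathcal F}(x)=\max\{x(A):A\in\mathcal F\}$. Following [4], the pair $(\mathcal F,\mathcal M)$ has the *minimax property* if

$$\max\{w(A):A\in\mathcal F\cap\mathcal M\}=\min\{r_{\mathcal F}(x)+r_{\mathcal M}(y):x,y\in\mathbb Z_+^S,\ x+y=w\} \tag{2}$$

for every $w\in\mathbb Z_+^S$. Any two matroids have this property, and an optimal set can then be found in polynomial time [3], [7].

**Definition.** *The pair $(\mathcal F,\mathcal M)$ has the* minimax property of order $t$ *if $\mathcal F=\mathcal F_1\cup\dots\cup\mathcal F_t$ for some independence systems $\mathcal F_j$ such that each pair $(\mathcal F_j,\mathcal M)$ has the minimax property.*

Here and below, a union of systems is their ordinary union as families of sets. The property gives the formula

$$\max\{w(A):A\in\mathcal F\cap\mathcal M\}=\max_{1\le j\le t}\ \min_{x+y=w}\big(r_{\mathcal F_j}(x)+r_{\mathcal M}(y)\big), \tag{3}$$

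so $t$ integral splittings of $w$ certify the optimum. The problem is to determine when a polynomial order suffices for every matroid $\mathcal M$, and when the optimum can be found in polynomial time.

## 3. Results

**Theorem 1.** *For all $d\ge2$ and $k\ge1$ there is a constant $c$ such that every $d$-system on $n\ge2$ elements with no $kP_3$ minor is the union of at most $n^c$ matroids. These matroids are $d$-systems, and they can be computed in time $O(n^c)$.*

The proof needs five lemmas. The idea is that around an independent set the system either looks like a matroid, or has a small non-matroid piece that can be contracted. Lemmas 1–4 show that such contractions can be repeated only a bounded number of times. Lemma 5 treats the other case.

All implied constants depend only on $d$ and $k$. Put

$$s=2d+d4^d,\qquad \Delta=d2^s.$$

A *fork* is a quadruple $(K,a,b,c)$, with $a,b,c$ distinct elements outside the set $K$, such that $K+a$ and $K+b+c$ are independent, while $K+a+b$ and $K+a+c$ are dependent. The sets $K+a$ and $K+b+c$ are its *sides*. By the augmentation axiom a matroid has no fork. The converse is a standard consequence of the circuit axioms.

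**Lemma 1.** *A $d$-system that is not a matroid has a fork on fewer than $2d$ elements. In particular, a $d$-system is a matroid if all its restrictions to at most $2d$ elements are matroids.*

**Proof.** Since circuit elimination fails, there are distinct circuits $C_1,C_2$ and $a\in C_1\cap C_2$ such that $(C_1\cup C_2)-a$ is independent. Choose them with $U=C_1\cup C_2$ minimal. Take $b\in C_1-C_2$ and $c\in C_2-C_1$, and let $K=U-\{a,b,c\}$. Then $K+b+c$ is independent, $K+a+b\supseteq C_1$, and $K+a+c\supseteq C_2$.

A circuit $C_3\subseteq K+a$ would contain $a$ and differ from $C_1$. As $C_1\cup C_3\subseteq U-c$, this would contradict the minimality of $U$. Hence $K+a$ is independent. ■

The next proof repeatedly destroys a constant fraction of the obstructions. Gartland and Lokshtanov [9] used this idea for induced paths in graphs.

**Lemma 2.** *Let $\mathcal H$ be a $d$-system on at most $n$ elements, $n\ge2$, with no $kP_3$ minor. Then $\mathcal H/Y$ is a matroid for some $Y\in\mathcal H$ with $|Y|=O(\log n)$.*

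**Proof.** Consider only the forks of $\mathcal H$ with $|K|\le2d$. There are $n^{O(1)}$ of them. Given $Y\in\mathcal H$, call a sequence of forks *compatible* if $Y\cup\sigma_1\cup\dots\cup\sigma_j\in\mathcal H$ for every choice of one side $\sigma_i$ from each. A fork is *alive* if it forms a compatible sequence by itself. Enlarging $Y$ creates no new alive forks.

We claim that no compatible sequence $(K_i,a_i,b_i,c_i)$ has length $k$. In such a sequence, none of $a_i,b_i,c_i$ can lie in $Y$ or in a side of another fork. Indeed, we could then choose the side of the $i$-th fork that misses this element and obtain a dependent union. So the triples $\{a_i,b_i,c_i\}$ are disjoint from one another and from the independent set $Y\cup K_1\cup\dots\cup K_k$. Contracting this set and restricting to the triples gives $kP_3$, a contradiction.

Start with $Y=\emptyset$. While some fork is alive, take a compatible sequence that cannot be extended. It has length $j<k$. Each alive fork ceases to be alive when $Y$ is replaced by a suitable one of the $2^j$ independent sets $Y\cup\sigma_1\cup\dots\cup\sigma_j$. Hence one of these replacements destroys at least a $2^{-k}$ fraction of the alive forks, and it adds $O(1)$ elements to $Y$. After $O(\log n)$ rounds no fork is alive.

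Suppose that $\mathcal H/Y$ now has a fork $(K,a,b,c)$. Choose circuits $C_1\subseteq (Y\cup K)+a+b$ and $C_2\subseteq (Y\cup K)+a+c$ of $\mathcal H$. Then $((C_1\cup C_2)-\{a,b,c\},a,b,c)$ is an alive fork of $\mathcal H$, which is impossible. By Lemma 1, $\mathcal H/Y$ is a matroid. ■

**Lemma 3.** *Let $\mathcal H$ be a $d$-system with no $kP_3$ minor, whose underlying set is partitioned into blocks $Z_1,\dots,Z_m$ of size at most $s$, where $m\ge2$. Let $\mathcal A_i$ be an independence system on $Z_i$, and suppose that $\mathcal A=\bigoplus_i\mathcal A_i\subseteq\mathcal H$. Then there are a set $Q$ of $O(m/\log m)$ indices and a matroid $\mathcal M$ on $\bigcup_{i\notin Q}Z_i$ such that*

$$\bigoplus_{i\notin Q}\mathcal A_i\subseteq\mathcal M\subseteq\mathcal H.$$

**Proof.** We may assume that $m$ is large. The *support* of a set consists of the indices of the blocks that it meets.

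For a set $K$ with $|K|\le d$, an *obstacle* is a nonempty $P\in\mathcal A$ with $|P|\le d$ and $K\cup P\notin\mathcal H$. Fix a maximal family of obstacles for $K$ with pairwise disjoint supports, and let $Q_K$ be the union of these supports. The support of every obstacle for $K$ meets $Q_K$.

Put each index into a random set $R$ with probability $1/\ln m$, and choose each $A_i\in\mathcal A_i$ uniformly, all choices being independent. Let $Y_0=\bigcup_{i\in R}A_i$. An obstacle is contained in $Y_0$ with probability at least $(2^s\ln m)^{-d}$, and these events are independent for disjoint supports. Thus, if the family fixed for $K$ has at least $h=(\ln m)^{d+2}$ members, then

$$\Pr(K\cup Y_0\in\mathcal H)\le\exp\big(-2^{-sd}(\ln m)^2\big).$$

There are at most $(sm+1)^d$ sets $K$. By the union bound and Markov's inequality, we can fix an outcome in which $|R|\le2m/\ln m$, and $|Q_K|\le dh$ whenever $K\cup Y_0\in\mathcal H$.

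Lemma 2, applied to $\mathcal H/Y_0$, gives a set $Y$ of size $O(\log m)$ such that $Y_0\cup Y\in\mathcal H$ and $\mathcal H/(Y_0\cup Y)$ is a matroid. Let $\mathcal K$ be the smallest family with the following two properties.

- It contains all subsets of $Y$ of size at most $d$.
- If $K\in\mathcal K$, $|K|<d$, and $y\in Y_0-K$ lies in a block with index in $Q_K$, then $K+y\in\mathcal K$.

Every $K\in\mathcal K$ is a subset of $Y_0\cup Y$, so $|Q_K|\le dh$. The second rule therefore produces at most $sdh$ sets from $K$, and it can be applied at most $d$ times in succession. Hence $|\mathcal K|\le(\ln m)^{O(1)}$.

Let $Q$ be the union of $R$, the support of $Y$, and all $Q_K$ with $K\in\mathcal K$. Then $|Q|=O(m/\log m)$. Let $\mathcal M$ be the restriction of $\mathcal H/(Y_0\cup Y)$ to the blocks outside $Q$. It is a matroid contained in $\mathcal H$.

Suppose that some $P\in\bigoplus_{i\notin Q}\mathcal A_i$ is not in $\mathcal M$. Then $\mathcal H$ has a circuit $C\subseteq Y\cup Y_0\cup P$. Choose $K\in\mathcal K$ maximal subject to $C\cap Y\subseteq K\subseteq C$. As $K$ is independent, $K\ne C$, and so $|K|<d$. We have $C-K\subseteq Y_0\cup P\in\mathcal A$, so $C-K$ is an obstacle for $K$. It therefore contains an element $y$ of a block with index in $Q_K$. Since $P$ avoids these blocks, $y\in Y_0$. Thus $K+y\in\mathcal K$, contrary to the choice of $K$. ■

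A *step* in a $d$-system $\mathcal G$ is a pair $(J,Z)$ of disjoint sets such that

$$J\in\mathcal G,\qquad |J|\le\Delta,\qquad |Z|\le s,\qquad (\mathcal G/J)|Z\text{ is not a matroid}.$$

The step leads from $\mathcal G$ to $(\mathcal G/J)/Z$. The *depth* of $\mathcal G$ is the largest number of steps that can be taken in succession, starting from $\mathcal G$.

A long sequence of steps does not directly exhibit $kP_3$, because each piece may have become a non-matroid only through the earlier contractions. We show that each piece depends on boundedly many earlier ones, whereas a long sequence would need many dependencies at every scale of distance.

**Lemma 4.** *The depth of a $d$-system with no $kP_3$ minor is bounded by a function of $d$ and $k$.*

**Proof.** Let $(J_1,Z_1),\dots,(J_t,Z_t)$ be successive steps, starting from such a system $\mathcal G_0$. Put

$$\mathcal A_i=(\mathcal G_{i-1}/J_i)|Z_i,\qquad\mathcal G_i=(\mathcal G_{i-1}/J_i)/Z_i.$$

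Let $0\le p\le i$, and let $A$ be a subset of the underlying set of $\mathcal G_i$. Repeated use of (1) gives

$$A\in\mathcal G_i\iff A\cup\bigcup_{p<l\le i}(J_l\cup A_l)\in\mathcal G_p\ \text{ for all choices of }A_l\in\mathcal A_l. \tag{4}$$

If $K\subseteq Z_i$ and $K\notin\mathcal A_i$, then $K\cup J_i\notin\mathcal G_{i-1}$. By (4), we can fix sets $A_l\in\mathcal A_l$ $(l<i)$, depending on $K$, and a circuit $C_K$ of $\mathcal G_0$ with

$$C_K\subseteq K\cup J_i\cup\bigcup_{l<i}(J_l\cup A_l).$$

Draw an *arc* from $i$ to $l<i$ if one of these circuits $C_K$, with $K\subseteq Z_i$, meets $Z_l$. Its *length* is $i-l$. At most $\Delta$ arcs leave each index.

*Claim. For every $\lambda\ge1$ there is $m_0=m_0(\lambda,d,k)$ such that every interval of $m\ge m_0$ indices spans at least $m/(2s+2)$ arcs of length greater than $\lambda$.*

Let the interval be $W=\{p+1,\dots,p+m\}$. Put $J=\bigcup_{l\in W}J_l$ and

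$$\mathcal H=(\mathcal G_p/J)\Big|\bigcup_{l\in W}Z_l.$$

By (4) with $A=\emptyset$, we have $J\in\mathcal G_p$ and $\bigoplus_{l\in W}\mathcal A_l\subseteq\mathcal H$. As $\mathcal H$ is a minor of $\mathcal G_0$, Lemma 3 provides a set $Q\subseteq W$ and a matroid $\mathcal M$.

For $i\in W-Q$, let $Z_{<i}$ be the union of the $Z_l$, and $\mathcal A_{<i}$ the direct sum of the $\mathcal A_l$, over all $l\in W-Q$ with $l<i$. Call $i\in W-Q$ *clean* if no arc from $i$ ends in $Q$. For clean $i$ and $K\subseteq Z_i$,

$$K\cup P\in\mathcal M\text{ for all }P\in\mathcal A_{<i}\quad\Longrightarrow\quad K\in\mathcal A_i. \tag{5}$$

To see this, let $K\notin\mathcal A_i$ and take $P=C_K\cap Z_{<i}\in\mathcal A_{<i}$. Since $i$ is clean,

$$C_K\subseteq K\cup P\cup J\cup\bigcup_{l\le p}(J_l\cup A_l).$$

By (4), $K\cup P\cup J\notin\mathcal G_p$. So $K\cup P$ is not in $\mathcal H$, and hence not in $\mathcal M$.

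For $i\in W-Q$, let $\rho_i$ be the rank of the matroid $\mathcal M_i=(\mathcal M/Z_{<i})|Z_i$, and let $\alpha_i$ be the largest size of a member of $\mathcal A_i$. Since $\mathcal M$ contains the direct sum of these $\mathcal A_i$,

$$\sum_{i\in W-Q}\alpha_i\le\operatorname{rank}\mathcal M=\sum_{i\in W-Q}\rho_i. \tag{6}$$

Let $i$ be clean. By (5), $\mathcal M_i\subseteq\mathcal A_i$. As $\mathcal A_i$ is not a matroid, there is a set $K\in\mathcal A_i$ that is dependent in $\mathcal M_i$. Let $B$ be a base of $\mathcal M_i/K$, so that $|K\cup B|>\rho_i$. The set $B$ is independent in $\mathcal M/(Z_{<i}\cup K)$, and $K\cup P\in\mathcal M$ for every $P\in\mathcal A_{<i}$. Thus $B\cup K\cup P\in\mathcal M$ for every such $P$, and (5) gives $K\cup B\in\mathcal A_i$. Consequently $\alpha_i\ge\rho_i+1$.

For the other indices, $\alpha_i\ge\rho_i-s$. By (6), at least $(m-|Q|)/(s+1)$ indices of $W-Q$ are therefore not clean. Each of them sends an arc into $Q$, and at most $\lambda|Q|$ arcs into $Q$ have length at most $\lambda$. Since $|Q|=O(m/\log m)$, the claim follows.

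Now let $\lambda_0=1$, and let $\lambda_{j+1}$ be the least multiple of $\lambda_j$ that exceeds both $\lambda_j$ and $m_0(\lambda_j,d,k)$. Put $u=(2s+2)\Delta+1$, and suppose that $t=\lambda_u$ steps are possible. For each $j<u$, partition the indices into intervals of size $\lambda_{j+1}$. The claim gives at least $t/(2s+2)$ arcs with length strictly between $\lambda_j$ and $\lambda_{j+1}$. In total there are at least $ut/(2s+2)>\Delta t$ arcs, which is impossible. Hence the depth is less than $\lambda_u$. ■

Let $\mathcal G$ be a $d$-system on $S$. For $I\in\mathcal G$ and $Z\subseteq S$ put

$$\mathcal G[I,Z]=(\mathcal G/(I-Z))|Z=\{K\subseteq Z:K\cup(I-Z)\in\mathcal G\}.$$

Call $I$ *smooth* if $\mathcal G[I,Z]$ is a matroid whenever $|Z|\le s$. Say that a set $K$ is *near* a set $B$ if $K\cup(B-X)\in\mathcal G$ for some $X\subseteq B-K$ with $|X|\le d$. For a matroid $\mathcal N\subseteq\mathcal G$ define

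$$\mathcal N^+=\{A\subseteq S:\text{ every }K\subseteq A\text{ with }|K|\le d\text{ is near every }B\in\mathcal N\}.$$

This is a $d$-system contained in $\mathcal G$.

**Lemma 5.** *Let $v\in S$, and let $\mathcal N\subseteq\mathcal G\setminus v$ be a matroid. If $I\in\mathcal G$ is smooth and $I-v\in\mathcal N$, then $\mathcal N^+$ is a matroid containing $I$. Whether or not such an $I$ exists, $\mathcal N^+$ can be computed in polynomial time from membership tests for $\mathcal G$ and $\mathcal N$.*

**Proof.** We use the following consequence of augmentation. If $K$ and $B$ are independent in a matroid, then $K\cup B$ can be made independent by removing at most $|K|$ elements of $B-K$. Applied to $K$ and $I\cap Z$ in the matroid $\mathcal G[I,Z]$, it gives

$$K\subseteq Z,\quad |K|\le d,\quad |Z|\le s,\quad K\cup(I-Z)\in\mathcal G\quad\Longrightarrow\quad K\text{ is near }I. \tag{7}$$

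Let $\mathcal T$ consist of the sets all of whose subsets of size at most $d$ are near $I$. It is a $d$-system with $I\in\mathcal T\subseteq\mathcal G$.

We first show that $\mathcal T$ is a matroid. Let $|U|\le2d$. For every $K\subseteq U$ of size at most $d$ that is near $I$, choose a set $X_K$ witnessing this. Put $Z=U\cup\bigcup X_K$, so that $|Z|\le s$. By the choice of $Z$ and by (7), a set $K\subseteq U$ of size at most $d$ is near $I$ if and only if $K\in\mathcal G[I,Z]$. As $\mathcal G[I,Z]$ is a $d$-system, $\mathcal T|U=\mathcal G[I,Z]|U$, which is a matroid. By Lemma 1, so is $\mathcal T$.

We next show that $\mathcal T=\mathcal N^+$. If $|K|\le d$ and $K$ is near $I-v$, with witness $X$, then $K$ is near $I$, by (7) with $Z=K\cup X\cup\{v\}$. Since $I-v\in\mathcal N$, this gives $\mathcal N^+\subseteq\mathcal T$. It also gives $\mathcal N\subseteq\mathcal T$, because every $K\in\mathcal N$ of size at most $d$ is near $I-v$, by augmentation in $\mathcal N$. Now augmentation in $\mathcal T$ shows that every $K\in\mathcal T$ of size at most $d$ is near every $B\in\mathcal N$. Hence $\mathcal T\subseteq\mathcal N^+$.

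For the computation, it suffices to show that if $K$ is not near $B$, then $K$ is not near some $B'\subseteq B$ with $|B'|\le d^{d+2}$. Build a rooted tree whose nodes are labelled by subsets of $B-K$, starting from $\emptyset$. At a node $X$, choose a circuit $C_X\subseteq K\cup(B-X)$. If $|X|<d$, give the node the children $X+x$ for $x\in C_X-K$. There are at most $d^{d+1}$ nodes. Let $B'=\bigcup_X(C_X-K)$.

Given $X'\subseteq B'-K$ with $|X'|\le d$, take a deepest node $X\subseteq X'$. Then $C_X$ avoids $X'$, so $K\cup(B'-X')$ is dependent. Thus $K$ is not near $B'$. ■

**Proof of Theorem 1.** For every $d$-system $\mathcal G$ we construct a list $L(\mathcal G)$ of matroids whose union is $\mathcal G$. We add one element at a time, as in Farber's argument [5] and its use in [12], [8].

If the underlying set is empty, let $L(\mathcal G)=\{\mathcal G\}$. Otherwise choose an element $v$ and list the following.

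1. The system $\mathcal N^+$, for every $\mathcal N\in L(\mathcal G\setminus v)$ for which it is a matroid.
2. The matroid $2^{J\cup B}\oplus\mathcal N$, for every step $(J,Z)$ in $\mathcal G$, every $B\in(\mathcal G/J)|Z$, and every $\mathcal N\in L((\mathcal G/J)/Z)$.

The recursion terminates, since $Z\neq\emptyset$ in a step. All listed matroids are $d$-systems contained in $\mathcal G$. For the second kind, the containment follows from (1).

We show by induction that every $I\in\mathcal G$ is covered. If $I$ is smooth, choose $\mathcal N\in L(\mathcal G\setminus v)$ containing $I-v$ and apply Lemma 5.

Otherwise $\mathcal G[I,Z]$ is not a matroid for some $Z$ with $|Z|\le s$. For every $K\subseteq Z$ outside $\mathcal G[I,Z]$, choose a circuit of $\mathcal G$ in $K\cup(I-Z)$. Let $J\subseteq I-Z$ consist of the elements of these circuits outside $Z$. Then $|J|\le\Delta$ and $(\mathcal G/J)|Z=\mathcal G[I,Z]$, so $(J,Z)$ is a step. The same equality shows that

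$$I\cap Z\in(\mathcal G/J)|Z,\qquad I-(J\cup Z)\in(\mathcal G/J)/Z.$$

Hence $I$ belongs to a matroid of the second kind, with $B=I\cap Z$.

It remains to count. Let $f(t)$ be the largest length of a list for systems with at most $n$ elements and depth at most $t$. Deletion does not increase the depth, and a step decreases it. There are at most $b=2^s(n+1)^{s+\Delta}$ triples $(J,Z,B)$. Following the chain of deletions, we obtain

$$f(0)=1,\qquad f(t)\le1+nb\,f(t-1),$$

so $f(t)\le(1+nb)^t$. In the same way, there are at most $(n+1)(1+nb)^t$ recursive calls. Each candidate for a list is constructed and tested in polynomial time, by Lemmas 5 and 1. Finally, Lemma 4 bounds $t$ in terms of $d$ and $k$. ■

We can now solve the problem of Section 2. The oracle bound below uses the hidden-base construction of Jensen and Korte [10] and Lovász [13] for matroid parity. It was adapted to stable sets in [6].

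**Theorem 2.** *Let $\mathbf C$ be a minor-closed class of $d$-systems. The following statements are equivalent, where the polynomials may depend on $\mathbf C$.*

*(a) $kP_3\notin\mathbf C$ for some $k$.*

*(b) Every $\mathcal F\in\mathbf C$ is a union of polynomially many matroids.*

*(c) For every $\mathcal F\in\mathbf C$ and every matroid $\mathcal M$ on the same set, $(\mathcal F,\mathcal M)$ has the minimax property of polynomial order.*

*(d) Given $\mathcal F\in\mathbf C$, a rank oracle for a matroid $\mathcal M$, and $w\in\mathbb Z_+^S$, a maximum weight member of $\mathcal F\cap\mathcal M$ can be found in deterministic polynomial time.*

*If they fail, then for every $k$ there is an instance on $6k$ elements for which the number of matroids in (b), the order in (c), and the number of oracle calls of any deterministic algorithm are all at least $\binom{2k}{k}$. The problem is then also NP-hard for unit weights and an explicitly given partition matroid.*

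**Proof.** By Theorem 1 and weighted matroid intersection, (a) implies (b) and (d), and (b) implies (c).

Suppose that (a) fails. Take $\mathcal F=2kP_3$, with $w(a_i)=2$ and $w(b_i)=w(c_i)=1$. For each $k$-subset $T$ of $\{1,\dots,2k\}$ put

$$B_T=\{b_i,c_i:i\in T\},\qquad A_T=B_T\cup\{a_i:i\notin T\}.$$

Let $\mathcal M$ consist of the sets that have at most $k$ elements $a_i$, have at most $2k$ other elements, and contain no $B_T$. Define $\mathcal M_T$ in the same way, except that the one set $B_T$ is permitted. Distinct sets $B_T$ share at most $2k-2$ elements. So each of these systems is the direct sum of a uniform matroid and a sparse paving matroid.

Members of $\mathcal F$ have weight at most $4k$. Those that attain it and obey the two cardinality bounds are exactly the sets $A_T$. Hence the optimum is below $4k$ for $\mathcal M$, whereas $A_T$ is the unique optimal set for $\mathcal M_T$.

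The rank functions of $\mathcal M$ and $\mathcal M_T$ differ only on sets whose part outside $\{a_1,\dots,a_{2k}\}$ equals $B_T$. An algorithm that makes fewer than $\binom{2k}{k}$ calls on $\mathcal M$ therefore behaves identically on some $\mathcal M_T$, and it errs on one of the two.

Next, let $\mathcal F'\subseteq\mathcal F$ be an independence system containing $A_T$ and $A_U$, where $T\ne U$. Choose $i\in T-U$ and $j\in U-T$. Both $A'=A_T-b_i+b_j$ and $A''=A_U-b_j+b_i$ belong to $\mathcal M$. Whenever $x+y=w$, it follows that

$$r_{\mathcal F'}(x)+r_{\mathcal M}(y)\ge\tfrac12\big(x(A_T)+x(A_U)+y(A')+y(A'')\big)=4k.$$

So $(\mathcal F',\mathcal M)$ does not have the minimax property. The order in (c) is thus at least $\binom{2k}{k}$, and hence so is the number of matroids in (b).

Finally, satisfiability is NP-complete when each variable occurs at most three times [14]. After eliminating pure variables and renaming literals, we may assume that each variable occurs once negated, and once or twice unnegated. Take the occurrences as elements and the opposite pairs as circuits. This system is a restriction of some $kP_3$, so it belongs to $\mathbf C$. Let a partition matroid allow one occurrence from each clause. The formula is satisfiable if and only if some common independent set has as many elements as there are clauses. ■

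Combining Theorem 2 with Yolov's theorem, we also obtain the dependence on the number of matroids.

**Corollary.** *Let $\mathbf C$ be a minor-closed class of $d$-systems, fix $q\ge1$, and put $j=\max\{1,4-q\}$. Consider the problem of finding a maximum weight common independent set of a member of $\mathbf C$ and $q$ matroids given by rank oracles. If $kP_j\notin\mathbf C$ for some $k$, it can be solved in polynomial time. Otherwise every deterministic algorithm needs $2^{\Omega(n)}$ oracle calls in the worst case.*

**Proof.** The case $q=1$ is Theorem 2.

A $d$-system with no $kP_2$ minor has polynomially many maximal independent sets, and they can be listed in polynomial time [15, Theorem 1.5 and Section 5]. For $q=2$ we apply matroid intersection inside each of them. If $kP_1\notin\mathbf C$, all independent sets have fewer than $k$ elements and can be enumerated, which settles $q\ge3$.

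For the lower bounds, $2kP_3$ is the intersection of two matroids, one with circuits $\{a_i,b_i\}$ and one with circuits $\{a_i,c_i\}$. For $q=2$, the first is a restriction of $4kP_2$ and serves as the member of $\mathbf C$. The second and $\mathcal M$ are the oracle matroids. For $q\ge3$, take the free system $6kP_1\in\mathbf C$, use all three as oracle matroids, and add free matroids if necessary. In both cases we recover the instances of Theorem 2. ■

## 4. Concluding remarks

The bound on the circuit size cannot be omitted. Consider the systems in which no circuit is smaller than the largest independent set. They form a minor-closed class that does not contain $2P_3$. The class does contain the system on the elements $b_i,c_i$ that consists of the sets $B_T$ and all sets of size less than $2k$. By base exchange, a matroid contained in this system contains at most one $B_T$. Hence $\binom{2k}{k}$ matroids are needed to cover it.

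Theorem 2 concerns classes, and an individual system with a large $kP_3$ minor can still be easy. Given two matroids $\mathcal M_1,\mathcal M_2$, take two new elements $u,v$ and form the union of $2^{\{u\}}\oplus\mathcal M_1$ and $2^{\{v\}}\oplus\mathcal M_2$. Contracting the dependent set $\{u,v\}$ gives $\mathcal M_1\cap\mathcal M_2$, which can be $kP_3$.

Two questions remain open. The exponent $c$ given by our proof is very large, whereas for graphs it is $O(k)$ [8]. Is it linear in $k$ for every fixed $d$? And does Theorem 1 remain true if $kP_3$ is excluded only as a clutter minor, so that only independent sets may be contracted? For graphs the two hypotheses coincide, but for larger $d$ our proof of Lemma 4 uses the stronger one.
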